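# Block-sparse compressed sensing with an enlarged known support: a sharp Gaussian threshold and a lower bound for every matrix

Claude

*Autonomous unpublished manuscript*

**Abstract:** Noiseless recovery by mixed $l_2/l_p$ minimisation $(0<p\le1)$ is considered when one matrix must serve every known support of $s$ among $m$ blocks of size $d$, with $k$ further blocks unknown. Before seeing the measurements, the decoder may add up to $b$ blocks to the known support. Put $L=\log_2\binom ms$ and $\beta=\min\{b,\sqrt{2pkL/d}\}$. For fixed $p$, $s\le m/2$ and $\beta/(k\ln m)\to\infty$, it is shown that $sd+(1+o(1))r_*$ Gaussian measurements suffice, where $r_*=\beta d/2+pkL/\beta$. If also $r_*^2=o(md)$, this number of Gaussian measurements is necessary, including the constant in front of $r_*$. A weaker lower bound is proved for every matrix when $p\ln m\ge500\,d\ln(2s)$. It shows that no design can, in general, keep the excess over $sd$ within a constant factor of that needed for one fixed support.

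## 1 Introduction

Compressed sensing recovers a structured signal $x$ from measurements $y=\Phi x$, where $\Phi$ has $M$ rows. Here $x\in\mathbb R^{md}$ consists of blocks $x[1],\dots,x[m]\in\mathbb R^d$, few of which are non-zero. This structure is promoted by

$$\|x\|_{2,p}^p=\sum_{i=1}^m\|x[i]\|_2^p,\qquad 0<p\le1 .$$

The convex case is analysed in [2], and the benefit of $p<1$ for scalar signals in [3].

Suppose that a set $T$ of $s$ blocks is known to the decoder, and that at most $k$ non-zero blocks lie outside it. Following Vaswani and Lu [4], He, Wang, Wang and Xu [1] leave $T$ unpenalised. Without noise, their program is

$$\min_z\ \|z_{T^c}\|_{2,p}\quad\text{s.t.}\quad \Phi z=y. \tag{1}$$

Their Gaussian bound [1, Theorem 7] has order $Kd+pK\ln(em/K)$, where $K=s+k$. It rests on a restricted $p$-isometry property and so covers all sets $T$ at once, but it charges a logarithm for the known blocks too.

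For $p=d=1$ and one fixed $T$, order $s+k\ln(em/k)$ measurements suffice, as shown by Bandeira, Scheinberg and Vicente [5] and by Mansour and Saab [6]. In the bound of [6, Corollary 17], which covers all support estimates, the term $K\ln(em/K)$ returns.

We ask how far the count can be lowered, for all $T$ at once, if (1) may be run with a superset $T'\supseteq T$ having at most $b$ extra blocks. Iterative support detection [7] also changes the unpenalised set, but it uses $y$ to look for true support. Our $T'$ depends only on $\Phi$ and $T$, so the signal may vanish on all the added blocks. They serve to repair the matrix, much as pruning repairs an expander [13].

The main result is Theorem 9. Under the growth conditions in the abstract, the Gaussian threshold is

$$M=sd+(1+o(1))\min_{0<\beta\le b}\left\{\frac{\beta d}{2}+\frac{pk}{\beta}\log_2\binom ms\right\}. \tag{2}$$

The lower bound constructs a null vector whose block norms decay geometrically outside $T$. The upper bound shows, through a determinant inequality, that no other obstruction is asymptotically more likely. Theorem 4 gives a weaker lower bound for arbitrary matrices when $p\ln m\ge500\,d\ln(2s)$.

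All statements concern exact recovery by global minimisers. We claim neither robustness to noise nor an efficient way of finding $T'$.

## 2 Recovery with an enlarged support via non-convex minimisation

We write $\Phi_T$ for the columns in the blocks of $T$, and $P_T$ for the orthogonal projection onto $(\operatorname{range}\Phi_T)^\perp$. Throughout, $s,k\ge1$.

*Definition 1:* A set $T$ is *exact* if every $x$ with at most $k$ non-zero blocks outside $T$ is the unique solution of (1) for $y=\Phi x$. The matrix $\Phi$ has *property* $\mathcal P(s,k,b)$ if every set of $s$ blocks lies in an exact set of at most $s+b$ blocks.

The following null space criterion is standard; compare [5, 7, 8].

*Lemma 2:* $T$ is exact if and only if

$$\|h_S\|_{2,p}^p<\|h_{(T\cup S)^c}\|_{2,p}^p \tag{3}$$

for all non-zero $h\in\ker\Phi$ and all $S\subseteq T^c$ with $|S|\le k$.

*Proof:* For necessity, compare the signal $h_{T\cup S}$ with the feasible point $-h_{(T\cup S)^c}$. For sufficiency, a signal $x$ supported in $T\cup S$ satisfies

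$$\|(x+h)_{T^c}\|_{2,p}^p\ge\|x_{T^c}\|_{2,p}^p-\|h_S\|_{2,p}^p+\|h_{(T\cup S)^c}\|_{2,p}^p.\qquad\square$$

In particular, $\Phi_T$ is injective if $T$ is exact, and adding rows preserves exactness.

*Lemma 3:* Let finitely many positive numbers be arranged in ordered groups of size at most $k$. Suppose each number is at most $\gamma<1$ times every number in an earlier group. If the $k$ largest have sum $a$, the others have sum at most $\gamma a/(1-\gamma)$. The same holds for every subfamily.

*Proof:* In decreasing order the numbers satisfy $\rho_{i+k}\le\gamma\rho_i$. Sum over $i$. The hypothesis passes to subfamilies. $\square$

Thus a null vector with geometric decay keeps violating (3) when blocks are added to $T$. We first find such vectors for an arbitrary matrix. The packing step is that of [9], and the repeated passage to a quotient resembles the recursion in [10].

*Theorem 4:* Suppose $p\ln m\ge500\,d\ln(2s)$. If an $M\times md$ matrix has property $\mathcal P(s,k,b)$, then $r=M-sd$ is non-negative and

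$$\min\{bd,\,r\}\ \ge\ \frac{pk\ln m}{1200}\,\log_2\frac{sd}{r+pk\ln m}. \tag{4}$$

*Proof:* The property makes $\Phi_V$ injective whenever $|V|\le s$, so $r\ge0$. Put $\lambda=p\ln m/d$ and $J=\lfloor\lambda/200\rfloor\ge\lambda/400$.

(i) Let $V$ be a set with $\sigma:=s-|V|\ge r/d+k\lambda$. We find sets $F\subseteq U\subseteq V^c$, with $|U|\le\sigma/2$ and $|F|\ge kJ/3$, such that every exact set containing $V\cup(U\setminus F)$ contains $F$.

Choose a multiple $t$ of $J$ with $\sigma/8\le t\le\sigma/4$. Then $t\ge4kJ$, and $W=P_V\Phi$ has rank $D\le r+\sigma d\le16td$. Label distinct blocks outside $V$ by the pairs in $[t]\times[Q]$, where $Q=\lfloor(m-s)/t\rfloor\ge4\sqrt m$. Split the positions $a\in[t]$ evenly into levels $j(a)\in[J]$.

A Hamming ball of radius $t/2$ in $[Q]^t$ has at most $2^tQ^{t/2}$ elements. Greedy selection therefore gives at least $m^{t/4}$ words at mutual distance greater than $t/2$. Fix a unit vector $e\in\mathbb R^d$. For each selected word $c$, let $x_c$ equal $4^{-j(a)/p}e$ on block $(a,c_a)$ for every $a$, and zero elsewhere.

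On the range of $W$ define $N(y)=\inf\{\|z\|_{2,p}^p:Wz=y\}$. This function is subadditive and $p$-homogeneous, and $N(Wx_c)\le t$. If the points $Wx_c$ had mutual $N$-distance at least $4^{-J-1}$, a comparison of volumes would bound their number by

$$(1+8t4^J)^{D/p}\le(9s4^J)^{16td/p}<m^{t/4}.$$

The last step uses $\ln(9s)\le\lambda/128$ and $J\ln4\le\lambda/144$. Hence there are $x=x_c-x_{c'}$ with $c\ne c'$, and $z$ with $\|z\|_{2,p}^p<4^{-J-1}$, such that $Wx=Wz$. Some $h\in\ker\Phi$ then agrees with $x-z$ outside $V$.

Let $U$ be the block support of $x$. In at least $J/3$ levels, $c$ and $c'$ differ in at least $t/(4J)\ge k$ positions. Form $F$ by taking $k$ blocks of $U$ from each such level.

Suppose $T'$ contains $V\cup(U\setminus F)$ but not all of $F$. Let $S$ consist of the $k$ largest blocks of $x$ in $F\setminus T'$, or all of them if there are fewer. Then $a=\|x_S\|_{2,p}^p\ge4^{-J}$, and Lemma 3 gives

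$$\|h_S\|_{2,p}^p-\|h_{(T'\cup S)^c}\|_{2,p}^p\ge a-a/3-\|z\|_{2,p}^p>0.$$

So $T'$ is not exact.

(ii) Start from $V=\emptyset$ and repeatedly replace $V$ by $V\cup U$. Each step leaves at least half of $\sigma$, so at least $\log_2\big(sd/(r+pk\ln m)\big)$ steps are possible. Remove all the sets $F$ from the final $V$, and add blocks from outside $V$ to obtain a set $T$ of size $s$.

By induction over the steps, every exact $T'\supseteq T$ contains all the sets $F$. Some such $T'$ has $|T'\setminus T|\le b$, and injectivity gives $|T'\setminus T|\le r/d$. Since each $F$ has at least $k\lambda/1200$ elements, (4) follows. $\square$

*Remark 5:* Fix $p,d,k$ and let $m=s^C$ with a sufficiently large fixed integer $C$. Then (4) forces $M-sd\ge c\ln^2s$ for large $s$, for every matrix and every $b$. For one fixed support an excess of $O(\ln s)$ suffices: measure its blocks directly and use Gaussian measurements on the rest.

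## 3 The threshold for random Gaussian matrices

From now on $\Phi$ has independent $\mathcal N(0,1)$ entries and $p$ is fixed. The other parameters vary along a sequence with $s\le m/2$. Set

$$L=\log_2\binom ms,\qquad \beta=\min\Big\{b,\sqrt{2pkL/d}\Big\},\qquad r_*=\frac{\beta d}2+\frac{pkL}\beta ,$$

so that $r_*$ is the minimum in (2). We assume

$$\beta/(k\ln m)\to\infty. \tag{5}$$

Since $\beta^2d\le2pkL$ and $L\le s\log_2m$, we have

$$\beta d\le r_*\le\frac{2pkL}\beta,\qquad kd\ln m=o(r_*),\qquad r_*\ln m=o(L),\qquad r_*=o(s). \tag{6}$$

We use one standard estimate [14]. For $n\le n'$, the largest singular value of an $n'\times n$ standard Gaussian matrix exceeds $\sqrt{n'}+\sqrt n+u$ with probability at most $e^{-u^2/2}$. The same bound holds for the smallest falling below $\sqrt{n'}-\sqrt n-u$.

A *chain* is a sequence $T_0\subset\dots\subset T_t$ in which each $S_j=T_j\setminus T_{j-1}$ has $k$ blocks. For a matrix $X$, put

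$$G(X)=\tfrac12\ln\det(I+X^{\mathsf T}X).$$

As a function of one column $x$, this is a constant plus $\frac12\ln(1+x^{\mathsf T}Cx)$, with $0\preceq C\preceq I$. Hence $G$ is 1-Lipschitz in each column and does not decrease when a column is scaled up.

Three lemmas prepare for Theorem 9. The first says that each violation of (3) along a chain contributes almost a factor $2^{1/p}$ to a Euclidean volume, however the violating vectors depend on one another.

*Lemma 6:* For $0<\eta<1$ there is $A=A(p,\eta)$ with the following property. Let $T_0\subset\dots\subset T_t$ be a chain, and let $h_1,\dots,h_t$ vanish on $T_0$ and satisfy

$$\|(h_j)_{S_j}\|_{2,p}^p=k\ge\|(h_j)_{T_j^c}\|_{2,p}^p. \tag{7}$$

Then $H=(h_1,\dots,h_t)$ satisfies $G(AH/\sqrt k)\ge t(\ln2-3\eta)/p$.

*Proof:* Let $\mu_p=\mathbb E|g|^p$ for a standard normal $g$. Put $w=1/(\eta\mu_p)$, $q=2/(2-p)$ and $\xi=\eta^2/9$. Define $A_0$ by $(wA_0^{-p})^q=\xi$, and set $l_0=\lceil2A_0^2/\eta^2\rceil$ and $A=2^{l_0}A_0$.

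(i) *Truncation.* Let $e_j(\tau)$ be the part of $h_j$ formed by the blocks outside $T_t$ of norm less than $\tau$. Summing a geometric series for each block gives

$$\sum_{l=1}^{l_0}2^{l(2-p)}\|e_j(2^{-l})\|_2^2\le2\|(h_j)_{T_t^c}\|_{2,p}^p\le2k.$$

Choose $\tau_j=2^{-l}$ whose term is at most $2k/l_0$, and put $a_j=A_0\tau_j^{p/2-1}\le A$. Then

$$a_j\|e_j(\tau_j)\|_2/\sqrt k\le\eta. \tag{8}$$

The vectors $h'_j=h_j-e_j(\tau_j)$ still satisfy (7). Outside $T_t$, the vector $h_j'$ is supported on a set $Q_j$ of at most $k\tau_j^{-p}$ blocks.

(ii) *Growth of a determinant integral.* On $[m]\times\mathbb R^d$, let $\nu$ be $1/k$ times the product of counting measure and standard Gaussian measure. Let $\Omega$ be this space with measure $w\nu$, together with $t$ extra atoms of mass one. Define $f_j(i,g)=\langle h'_j[i],g\rangle$, and let $f_j$ equal $\delta_{jl}$ on the $l$th atom. Write $\Delta(\omega_1,\dots,\omega_t)=\det(f_j(\omega_l))$, and for $\Omega'\subseteq\Omega$ put

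$$F(\Omega')=\frac1{t!}\int_{(\Omega')^t}|\Delta|^p .$$

Expanding a determinant of order $t+1$ in which the column $f_j$ is repeated, and using $p\le1$, gives

$$|f_j(\omega_0)|^p\,|\Delta(\omega_1,\dots,\omega_t)|^p\le\sum_{l=1}^t|f_j(\omega_l)|^p\,|\Delta(\omega_0,\dots,\widehat{\omega_l},\dots,\omega_t)|^p .$$

Integrate over $\omega_0\in\Omega''$ and $\omega_1,\dots,\omega_t\in\Omega'$, where the two sets are disjoint. The right side becomes $t!\int_{\Omega'}|f_j|^p$ times the contribution to $F(\Omega'\cup\Omega'')$ of the tuples with exactly one point in $\Omega''$. Therefore

$$F(\Omega'\cup\Omega'')\ge F(\Omega')\left(1+\frac{\int_{\Omega''}|f_j|^p}{\int_{\Omega'}|f_j|^p}\right).$$

Take $\Omega''=S_j\times\mathbb R^d$, and let $\Omega'$ consist of the atoms and $T_j^c\times\mathbb R^d$. By (7), the numerator is $1/\eta$ and the denominator lies in $[1,1+1/\eta]$. The atoms alone contribute $1$ to $F$. Applying the inequality for $j=t,\dots,1$ yields

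$$F(\Omega)\ge\Big(\frac{2+\eta}{1+\eta}\Big)^t\ge(2e^{-\eta})^t. \tag{9}$$

(iii) *Passage from exponent $p$ to exponent $2$.* For $I\subseteq[t]$, let $\Delta_I$ be the determinant formed from $(f_j)_{j\in I}$, with $\Delta_\emptyset=1$. Summing out the atoms gives

$$F(\Omega)=\sum_I\frac{w^{|I|}}{|I|!}\int|\Delta_I|^p\,d\nu^{|I|}.$$

Let $X$ have columns $a_jh'_j/\sqrt k$. The integral Cauchy–Binet (Andréief) identity gives

$$\sum_I\frac{\prod_{j\in I}a_j^2}{|I|!}\int\Delta_I^2\,d\nu^{|I|}=\sum_I\det(X_I^{\mathsf T}X_I)=e^{2G(X)}.$$

Put $c_j=(wa_j^{-p})^q=\xi\tau_j^p$. Hölder's inequality with exponents $2/p$ and $q$ now shows that

$$F(\Omega)\le e^{pG(X)}Z^{1/q},\qquad Z=\sum_I\frac{\prod_{j\in I}c_j}{|I|!}\,\nu^{|I|}\{\Delta_I\ne0\}. \tag{10}$$

If $\Delta_I\ne0$, its points can be matched to $I$ so that the point matched to $j$ lies over $T_t\setminus T_0$ or over $Q_j$. These regions have $\nu$-measure $t$ and at most $\tau_j^{-p}$, respectively. If $I_1$ is the set of indices of the first kind, the others can be assigned positions in $|I|!/|I_1|!$ ways. Since $c_j\le\xi$,

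$$Z\le\prod_{j}(1+c_j\tau_j^{-p})\sum_{I_1\subseteq[t]}\frac{(t\xi)^{|I_1|}}{|I_1|!}
\le e^{\xi t}\sum_{n\ge0}\frac{(t^2\xi)^n}{(n!)^2}\le e^{(\xi+2\sqrt\xi)t}\le e^{\eta t}.$$

By (9) and (10), $pG(X)\ge t(\ln2-2\eta)$. Restoring the truncated parts costs at most $\eta t$ in $G$, by (8). Raising each $a_j$ to $A$ does not decrease $G$. $\square$

The next lemma turns such volumes into probabilities. Its proof uses the successive regressions behind the Bartlett decomposition [12].

*Lemma 7:* Fix a chain $T_0\subset\dots\subset T_J$ with $r_j=M-|T_j|d\ge0$, and fix vectors $v_j$ vanishing on $T_{j-1}$. There are numbers $\lambda_j$ such that

$$\mathbb E\exp\Big(-\frac12\sum_{j=1}^J\|P_{T_{j-1}}\Phi v_j\|_2^2\Big)=\exp\Big(-\sum_{j=1}^Jr_{j-1}\lambda_j\Big). \tag{11}$$

Moreover, there are vectors $\bar v_j$, vanishing on $T_0$ and equal to $v_j$ outside $T_{j-1}$, with

$$\lambda_1+\dots+\lambda_t=G(\bar v_1,\dots,\bar v_t)\qquad(t\le J). \tag{12}$$

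*Proof:* On the coordinates outside $T_{j-1}$ define

$$\Theta_j=I+\sum_{i<j}(v_i)_{T_{j-1}^c}(v_i)_{T_{j-1}^c}^{\mathsf T},\qquad\lambda_j=\tfrac12\ln(1+v_j^{\mathsf T}\Theta_j^{-1}v_j).$$

Let $W$ have $r_{j-1}$ independent $\mathcal N(0,\Theta_j^{-1})$ rows. For $j=1$, this is the law of $P_{T_0}\Phi_{T_0^c}$ in an orthonormal basis of the range of $P_{T_0}$.

The weight $e^{-\|Wv_j\|_2^2/2}$ has mean $e^{-r_{j-1}\lambda_j}$. Under the normalised weighted law, the rows are independent Gaussians with inverse covariance $\Theta_j+v_jv_j^{\mathsf T}$. Condition on $W_{S_j}$ and project the remaining columns onto $(\operatorname{range}W_{S_j})^\perp$. This removes their conditional mean and leaves $r_j$ independent rows. Their inverse covariance is the corresponding principal submatrix, namely $\Theta_{j+1}$. The later terms in (11) depend only on this projected matrix, so (11) follows by induction.

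Next,

$$e^{2\lambda_j}=1+\min_c\Big\{\|c\|_2^2+\Big\|\Big(v_j-\sum_{i<j}c_iv_i\Big)_{T_{j-1}^c}\Big\|_2^2\Big\}.$$

With a minimising $c$, define recursively $\bar v_j=v_j+(\sum_{i<j}c_i\bar v_i)_{T_{j-1}}$. Let $e_j$ denote the standard basis of $\mathbb R^J$. Then $e^{\lambda_j}$ is the distance of $(e_j,\bar v_j)$ from the span of the vectors $(e_i,\bar v_i)$ with $i<j$. Gram–Schmidt orthogonalisation gives (12). $\square$

The last lemma supplies null vectors of prescribed shape.

*Lemma 8:* Assume (5), $r_*^2=o(md)$ and $1\le r=M-sd\le r_*$. Fix a set $B$ of blocks with $|B|d=n=r+1$. Let $E\subseteq\mathbb R^n\setminus\{0\}$ be a symmetric Borel cone of normalised spherical measure at least $2^{-(1-\delta)L}$, where $\delta>0$ is fixed. With probability tending to one, there are $T\subseteq B^c$ of size $s$ and $h\in\ker\Phi$ supported in $T\cup B$ with $h_B\in E$.

*Proof:* Since $r_*^2\ge2pkdL$ and $L\ge s$, we have $s=o(m)$. Put $m'=m-|B|$. Both $L$ and $\log_2\binom{m'}s$ are then $(1+o(1))s\log_2(m/s)$.

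Recall that the direction of an $\mathcal N(0,\Sigma^{-1})$ vector in $\mathbb R^n$ has density

$$\rho_\Sigma(y)=(\det\Sigma)^{1/2}(y^{\mathsf T}\Sigma y)^{-n/2} \tag{13}$$

with respect to uniform measure. As $n=o(M)$, the condition number of $\Phi_B$ is at most $2$ with probability tending to one. Condition on such a $\Phi_B$, and let $Y$ be its range. By (13), the cone $\Phi_BE\subseteq Y$ has spherical measure $\pi\ge2^{-n-(1-\delta)L}$.

For each $T$, the intersection $Y\cap\operatorname{range}\Phi_T$ is a uniform random line in $Y$. Call $T$ *successful* if this line meets $\Phi_BE$, which has probability $\pi$. It suffices to find one successful set. Let $\pi^2R(\kappa)$ be the probability that two sets with $\kappa$ common blocks both succeed. By the second moment method, we need only show $\mathbb ER(\kappa)\le1+o(1)$, where $\kappa$ is the overlap of two independent uniform $s$-subsets of $B^c$.

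Suppose $D=M-\kappa d\ge3r$, and condition on the common columns. Let $\Pi$ project onto their orthogonal complement, and let $\Sigma$ be the compression of $\Pi$ to $Y$. The two lines are now independent, and their images under $\Pi$ are uniform in $\Pi Y$. Each therefore has density $\rho_\Sigma$. Cauchy–Schwarz and rotation invariance give $R(\kappa)\le\mathbb E\rho_\Sigma(e_1)^2$.

Let $\zeta_0=\Sigma_{11},\zeta_1,\dots,\zeta_r$ be the successive pivots of $\Sigma$. Eliminating one coordinate from a uniform rank-$D$ projection in $\mathbb R^M$ leaves a uniform rank-$(D-1)$ projection in $\mathbb R^{M-1}$, independent of the pivot. So the $\zeta_i$ are independent $\mathrm{Beta}(\frac{D-i}2,\frac{M-D}2)$ variables, all equal to $1$ if $\kappa=0$. Since $\rho_\Sigma(e_1)^2=\zeta_0^{-r}\zeta_1\cdots\zeta_r$,

$$R(\kappa)\le\prod_{i=1}^r\frac{(M-2i)(D-i)}{(D-2i)(M-i)}=\prod_{i=1}^r\Big(1+\frac{i\kappa d}{(D-2i)(M-i)}\Big). \tag{14}$$

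We also have $\mathbb E\binom\kappa j\le\binom sj(s/m')^j$. There are three ranges.

* If $\kappa\le s/2$, then (14) gives $R(\kappa)\le e^{u\kappa}$ with $u=4r^2/(s^2d)\to0$. Moreover $\mathbb Ee^{u\kappa}\le\exp\big((e^u-1)s^2/m'\big)\to1$, because $r^2=o(md)$.
* If $s/2<\kappa\le s-2r/d$, then (14) gives $R(\kappa)\le2^r=2^{o(L)}$. This range has probability at most $2^s(s/m')^{s/2}=2^{-(1/2-o(1))L}$.
* If $\kappa>s-2r/d$, use $R(\kappa)\le1/\pi$. Only $m^{O(r)}=2^{o(L)}$ sets are this close to a given set, so the contribution is at most $2^{-\delta L+o(L)}$.

The three contributions sum to at most $1+o(1)$. $\square$

*Theorem 9:* Fix $0<p\le1$ and $0<\varepsilon<1$. Assume $s\le m/2$ and (5), and let $\Phi$ be an $M\times md$ standard Gaussian matrix.

(a) If $M\ge sd+(1+\varepsilon)r_*$, then $\Phi$ has property $\mathcal P(s,k,b)$ with probability tending to one.

(b) If $r_*^2=o(md)$ and $M\le sd+(1-\varepsilon)r_*$, then this probability tends to zero.

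*Proof of (a):* By monotonicity, take $r=M-sd=\lceil(1+\varepsilon)r_*\rceil$. Fix a small $\eta<\min\{\varepsilon/2,1/8\}$, and let $A$ be given by Lemma 6. Put $\ell=\lfloor\eta\beta\rfloor$ and $J=\lfloor(1-\eta)\beta/k\rfloor$, so that $\ell+Jk\le b$. By (6), the numbers $r_j=r-\ell d-jkd$ are positive for $j\le J$, and

$$Jr\le6L,\qquad\sum_{j=0}^{J-1}r_j\ge J\Big(\big(1+\tfrac\varepsilon2\big)r_*-\frac{\beta d}2\Big)\ge\big(1+\tfrac\varepsilon2\big)(1-\eta-o(1))\,pL. \tag{15}$$

(i) *Long blocks.* For $|T|=s$, call $i\notin T$ *long* if $P_T\Phi_{\{i\}}$ has operator norm greater than $R\sqrt r$, where $R>2$. Given $\Phi_T$, these events are independent, and each has probability at most $e^{-(R-2)^2r/2}$. The probability that some $T$ has at least $\ell$ long blocks is therefore at most

$$2^Lm^\ell e^{-(R-2)^2\ell r/2}.$$

Since $\ell r\ge\eta pL/2$ and $\ell\ln m=o(L)$, this tends to zero for a constant $R=R(p,\eta)$. We may thus assume that every $T$ has fewer than $\ell$ long blocks, and also that any $M$ columns of $\Phi$ are independent.

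(ii) *A chain of violations.* Suppose some $T$ has no exact superset within the budget. Form $T_0$ by adding $\ell$ blocks to $T$, including all the long ones. For $j=1,\dots,J$, the set $T_{j-1}$ is not exact. Take a null vector violating (3), and let $g_j$ be its restriction to $T_{j-1}^c$, which is non-zero. Let $S_j$ consist of its $k$ largest blocks in $T_{j-1}^c$, and put $T_j=T_{j-1}\cup S_j$.

After scaling, $g_j$ satisfies (7), and $P_{T_{j-1}}\Phi g_j=0$. Its blocks outside $T_j$ have norm at most $1$, so their norms sum to at most $k$.

(iii) *Discretisation.* We use Maurey's sampling argument [11]. On vectors vanishing on $T_{j-1}$, consider the Hilbert norm

$$\|x\|_*^2=\|x\|_2^2+\|P_{T_{j-1}}\Phi x\|_2^2/(R^2r).$$

A vector supported on one block satisfies $\|x\|_*^2\le2\|x\|_2^2$. The tail $(g_j)_{T_j^c}$ is the mean of a random one-block vector of Euclidean norm at most $k$. Hence some average of $\Lambda k$ samples approximates it within $\sqrt{2k/\Lambda}$ in $\|\cdot\|_*$. Take $\Lambda=\lceil(2AR/\eta)^2\rceil$.

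Replace the tail by this average, and round all entries towards zero to multiples of $1/(md)$. Rounding costs $o(1)$ in $\|\cdot\|_*$. The resulting vector $u_j$ has at most $(\Lambda+1)k$ non-zero blocks and entries bounded by $k^{1/p}$, and eventually $\|u_j-g_j\|_*\le2\sqrt{k/\Lambda}$. Thus $v_j=Au_j/\sqrt k$ vanishes on $T_{j-1}$ and satisfies

$$\|v_j-Ag_j/\sqrt k\|_2\le\eta, \tag{16}$$

$$\|P_{T_{j-1}}\Phi v_j\|_2\le\eta\sqrt r. \tag{17}$$

Each pair $(S_j,v_j)$ belongs to a deterministic set of size $e^{O(kd\ln m)}=e^{o(r)}$. By (15), there are at most $2^{L+o(L)}$ possible records $(T_0,(S_j,v_j)_{j\le J})$.

(iv) *Probability of a record.* Fix a record for which there exist vectors $g_j$, vanishing on $T_{j-1}$, that satisfy (7) and (16). This condition does not involve $\Phi$. Apply Lemma 7. Let $h_j$ equal $\sqrt k\,\bar v_j/A$ on $T_{j-1}$ and $g_j$ elsewhere. These vectors meet the hypotheses of Lemma 6, and $\|\bar v_j-Ah_j/\sqrt k\|_2\le\eta$. By (12) and the Lipschitz property of $G$,

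$$\lambda_1+\dots+\lambda_t\ge t(\ln2-4\eta)/p\qquad\text{for every }t\le J.$$

The $r_j$ are positive and decreasing, so summation by parts gives

$$\sum_{j=1}^J r_{j-1}\lambda_j\ge\frac{\ln2-4\eta}p\sum_{j=1}^J r_{j-1}.$$

By Markov's inequality, (11) and (15), the probability that (17) holds for all $j$ is at most

$$\exp\Big(3\eta^2L-(\ln2-4\eta)\big(1+\tfrac\varepsilon2\big)(1-\eta-o(1))L\Big).$$

For $\eta$ small in terms of $\varepsilon$, this is eventually below $2^{-(1+\varepsilon/4)L}$. A union bound over the records proves (a). $\square$

*Proof of (b):* By adding rows, we may assume that $n=M-sd+1$ equals $J'kd$ for an integer $J'$, and that $n=(1-\varepsilon+o(1))r_*$. Fix a set $B$ made of $J'$ groups of $k$ blocks. Choose $\theta<1$ so close to $1$ that $q=\theta^2/2$ satisfies $q^{1-\varepsilon}>2^{-(1-\varepsilon/2)}$. Put

$$j_0=\lfloor b/k\rfloor+1,\qquad J=j_0+\lceil2\log_2m\rceil .$$

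Let $E$ be the cone generated by the vectors $x$ on $B$ with

$$\theta q^{\min(j,J)}\le\big(\|x[i]\|_2/\sqrt d\big)^p\le q^{\min(j,J)}\qquad\text{for every block $i$ in group $j$}. \tag{18}$$

(i) *The cone defeats every enlargement.* Suppose $T\subseteq B^c$, that $h\in\ker\Phi$ is supported in $T\cup B$, and that $h_B$ satisfies (18). Let $T'\supseteq T$ have at most $b$ extra blocks. If $B\subseteq T'$, then $\Phi_{T'}$ is not injective and $T'$ is not exact.

Otherwise, some block in the first $\min(j_0,J')$ groups lies outside $T'$. Among the blocks outside $T'$ in the first $\min(J,J')$ groups, let $S$ consist of the $k$ largest, or all of them if there are fewer. Then

$$a:=\|h_S\|_{2,p}^p\ge\theta q^{j_0}d^{p/2}.$$

By Lemma 3 with $\gamma=\theta/2$, the other such blocks contribute at most $\theta a$ to the right side of (3). The groups after the $J$th contribute at most $mq^Jd^{p/2}\le a/(\theta m)$. For large $m$ the total is less than $a$, so $T'$ is not exact.

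(ii) *The cone is large enough.* For a standard Gaussian $g\in\mathbb R^d$, put

$$c=\inf_{d\ge1}\Pr\{\theta\le(\|g\|_2/\sqrt d)^p\le1\}.$$

Each of these probabilities is positive and they tend to $1/2$, so $c>0$. Shrinking a subset of $\mathbb R^d$ by a factor $u\le1$ retains at least the fraction $u^d$ of its Gaussian measure. Hence the spherical measure of $E$ is at least

$$c^{\,n}q^{\Gamma/p},\qquad\text{where }\Gamma=kd\sum_{j=1}^{J'}\min(j,J).$$

Put $b'=\min\{b,n/d\}$. Then

$$\Gamma\le kd\int_0^{J'}\min(x,b'/k)\,dx+O(n\ln m)=\frac{b'}k\Big(n-\frac{b'd}2\Big)+o(L).$$

Since $r_*$ is the minimum in (2), we have $r_*\le b'd/2+pkL/b'$. It follows that $\Gamma\le(1-\varepsilon+o(1))pL$. By the choice of $\theta$, and because $n=o(L)$, the measure of $E$ is eventually at least $2^{-(1-\varepsilon/2)L}$. Lemma 8 now supplies $T$ and $h$ as in (i), with probability tending to one. $\square$

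*Corollary 10:* Fix $p$, and suppose $s\le m/2$, $kd\ln^2m=o(L)$ and $kL=o(m)$. If the enlargement is unrestricted, the Gaussian threshold is

$$M=sd+(1+o(1))\sqrt{2pkd\,\log_2\binom ms}.$$

*Proof:* Take $b=m$ in Theorem 9. Then $\beta=\sqrt{2pkL/d}$ eventually, and $r_*^2=2pkdL$. $\square$

*Remark 11:* Under (5), Theorem 9(a) and (6) show that $sd+o(s)$ Gaussian measurements suffice. The known blocks therefore cost only their dimension to first order. Under the assumptions of Corollary 10, passing from $l_2/l_1$ to $l_2/l_p$ multiplies the remaining excess by $(1+o(1))\sqrt p$.

## 4 Numerical examples

The following values are evaluations of Theorem 9, not simulations. Fix $p,k,d$, put $m=s^2$ and let $s\to\infty$. Then $L\sim s\log_2s$. Write $b_*=\sqrt{2pkL/d}$. Both parts of the theorem apply in every row.

| Budget $b$ | Threshold for $M-sd$, to leading order |
|---|---|
| $s^{1/4}$ | $pk\,s^{3/4}\log_2s$ |
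| $b_*/10$ | $5.05\sqrt{2pkd\,s\log_2s}$ |
| $b_*/2$ | $1.25\sqrt{2pkd\,s\log_2s}$ |
| at least $b_*$ | $\sqrt{2pkd\,s\log_2s}$ |

For these parameters the bound of [1], which uses no enlargement, has order $s\ln s$.

## 5 Conclusion

Under the growth conditions of Theorem 9, we have found the exact asymptotic trade-off between the number of Gaussian measurements and the number of blocks added to a known support in $l_2/l_p$ minimisation. It is determined by null vectors whose $p$th-power block norms halve every $k$ blocks. For arbitrary matrices we have proved only the smaller bound of Theorem 4. Whether a structured matrix can beat the Gaussian threshold, and whether the condition $r_*^2=o(md)$ can be removed, are left open.
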